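# The Complexity of Irregular LQ Control from a Given Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear–quadratic (LQ) control with constant coefficients and positive semi-definite weights, an optimal control need not exist. On a finite horizon, a rank test decides whether one exists from every initial state. We study how far such criteria can be extended to one given initial state. For rational data, we prove that this question is at least as hard as symbolic determinant identity testing, on both finite and infinite horizons, even if $B=I$ and only one control direction is unweighted. A deterministic polynomial-time criterion would therefore imply circuit lower bounds. Conversely, for rational data and a rational finite horizon, we reduce the question to arithmetic circuit identity testing, which gives a randomized polynomial-time criterion. For the infinite horizon we also prove, unconditionally, that a criterion consisting of polynomial sign conditions must have degree at least $2^{n-1}$ when there are $n$ states and $n$ inputs.

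## 1 Introduction

Linear–quadratic control is a basic design method. When the control weight $R$ is positive definite, its finite-horizon existence theory is complete: each initial state has exactly one optimal control, and a Riccati equation produces it [1].

When $R$ is singular, the infimum of the cost need not be attained. Three lines of work address this difficulty. The first uses state transformations and invariant subspaces [2–6]. It shows that, in general, only special initial states have an optimal control without impulses. A numerical algorithm for the associated linear constraints is given in [7]. The second uses perturbation: a given initial state has an optimal control exactly when the optimal controls for $R+\varepsilon I$ remain bounded in $L^2$ as $\varepsilon\downarrow0$ [8, 9]. The third uses constrained Riccati equations. Ferrante and Ntogramatzidis [10] characterized infinite-horizon solvability from all initial states in this way. Zhang and Xu [11] treated *irregular* problems, in which the equilibrium condition does not yield the usual feedback. Their conditions involve two Riccati equations, together with a terminal constraint $P_1(T)x(T)=0$ or a stabilizability requirement.

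The finite-horizon problem in [11] is posed for a given initial pair. The conditions obtained there, however, concern all initial states at once, and they are not necessary for a single state (Remark 1). It is natural to ask for an equally effective criterion that is exact for a single state. To our knowledge, neither a complexity lower bound nor a polynomial-time test, even a randomized one, has been given for this question.

In this paper we place the question between two standard problems of complexity theory, symbolic determinant identity testing (SDIT) and arithmetic circuit identity testing (ACIT). For rational data and a rational horizon, we prove

$$\mathrm{SDIT}\ \le\ \text{finite-horizon solvability at a given state}\ \le\ \mathrm{ACIT},$$

where $\le$ denotes a deterministic polynomial-time many-one reduction. By the first reduction and [12], a deterministic polynomial-time criterion would imply circuit lower bounds. By the second, a randomized polynomial-time criterion exists. We prove the first reduction for the infinite horizon as well, together with an unconditional exponential degree bound.

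Several ingredients come from earlier work. The lower bounds use Goh's transformation [2] in reverse. They also use a chain of isometries modelled on the clock construction of quantum computation [13, 14], and the evaluation of polynomials at square roots of primes, an idea of Chen and Kao [15]. The main task is to realize an arbitrary determinant in a Riccati solution despite the symmetry and positivity of LQ data. The upper bound applies geometric control to the Hamiltonian system, as in [16]. It then uses the classical description of algebraic relations among the entries of a matrix exponential (see [17, 18]), which must be carried out without a splitting field of exponential degree.

Section 2 states the problems. Sections 3 and 4 treat the finite and infinite horizons, and Section 5 concludes. The longer proofs are in the appendices.

We write $M'$ for the transpose, $M^\dagger$ for the Moore–Penrose inverse and $\|M\|$ for the spectral norm. The symbol $\mathrm{col}$ stacks blocks vertically, $\otimes$ is the Kronecker product, $e_1$ is the first coordinate vector, and $\mathbf 1$ is a vector of ones. Rational numbers are encoded in binary.

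## 2 Problem Formulation

Consider the system and cost

$$\dot x=Ax+Bu,\qquad x(t_0)=x_0,\tag{1}$$

$$J_T=\int_{t_0}^T(x'Qx+u'Ru)\,dt+x(T)'Hx(T).\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, all matrices are constant, and $Q,R,H\ge0$. The horizon is $\tau=T-t_0>0$.

**Problem 1.** Given $x_0$, minimize (2) over $u\in L^2(t_0,T)$.

**Problem 2.** Given $x_0$, with $t_0=0$, minimize $\int_0^\infty(x'Qx+u'Ru)\,dt$ over the controls $u\in L^2(0,\infty)$ for which $x(t)\to0$.

A problem is *solvable at $x_0$* if its infimum is finite and attained. Put $B_0=B(I-R^\dagger R)$, and let $P$ solve

$$\dot P+A'P+PA+Q-PBR^\dagger B'P=0,\qquad P(T)=H.\tag{3}$$

Following [11], the data are *irregular* if $\mathrm{Range}(B'P(t))\not\subseteq\mathrm{Range}(R)$, that is, if $B_0'P(t)\ne0$.

Solvability at all states is easy to test. The next lemma is a finite-horizon form of the geometric condition in [10], included for comparison.

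**Lemma 1.** For any fixed horizon, Problem 1 is solvable at every $x_0$ if and only if $QA^kB_0=0$ for $0\le k<n$.

*Proof.* See Appendix A.

**Remark 1.** The finite-horizon condition of [11] provides a symmetric solution $\hat P=P+P_1$ of the differential equation in (3) with $\hat PB_0\equiv0$. Multiplying that equation by $B_0'$ and $B_0$ gives $QB_0=0$. Now consider

$$\dot\xi=w,\qquad\dot w=u,\qquad J_T=\int_{t_0}^Tw^2dt+\xi(T)^2.$$

Here $QB_0\ne0$. Nevertheless, Lemma 2 below shows that the problem is solvable whenever $\xi_0+(1+\tau)w_0=0$. A given initial state therefore needs a different criterion.

We compare solvability at a given state with two decision problems.

**SDIT.** Given $d\times d$ integer matrices $K_1,\dots,K_q$, is $\det(z_1K_1+\dots+z_qK_q)$ the zero polynomial?

**ACIT.** Given a circuit with variables, integer constants and gates $+,-,\times$, does it compute the zero polynomial?

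We use the following published results.

- **(F1)** If SDIT has a deterministic polynomial-time algorithm, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas [12].
- **(F2)** ACIT is in coRP [19]. That is, a randomized polynomial-time test accepts every zero polynomial, and accepts any other polynomial with probability at most $1/2$.
- **(F3)** The $d\times d$ determinant can be written, in time polynomial in $d$, as a matrix product $U_s\cdots U_1$. Here $U_1$ is a column, $U_s$ is a row, and all entries are integer affine functions of the entries of the given matrix [20].
- **(F4)** (Lindemann–Weierstrass [21].) Exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent.

## 3 Complexity of Problem 1

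### 3.1 Lower bound

We first turn an entry of a standard Riccati solution into a solvability condition. Take matrices $\bar A,\bar B$, weights $\bar Q,\bar H\ge0$ and $\bar R>0$, and a vector $\bar c$. With state $(\xi,w)$ and control $(\bar u,v)$, consider

$$\begin{gathered}\dot\xi=\bar A\xi+\bar B\bar u+\bar cw,\qquad\dot w=v,\\ Q=\mathrm{diag}(\bar Q,1),\qquad R=\mathrm{diag}(\bar R,0),\qquad H=\mathrm{diag}(\bar H,0).\end{gathered}\tag{4}$$

The input $\bar u$ may be absent. These data are always irregular. Indeed, $P(t)$ gives the optimal cost under the restriction $v=0$, so its last diagonal entry is at least $T-t$.

Put $S=\bar B\bar R^{-1}\bar B'+\bar c\bar c'$ and

$$\mathrm{Ric}(\Sigma)=\bar A'\Sigma+\Sigma\bar A+\bar Q-\Sigma S\Sigma.$$

**Lemma 2.** The following statements hold for (4).

1. Let $d\Sigma/d\tau=\mathrm{Ric}(\Sigma)$ and $\Sigma(0)=\bar H$. Problem 1 is solvable at $(\xi_0,w_0)$ if and only if $w_0+\bar c'\Sigma(\tau)\xi_0=0$.
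2. Let $\bar Q>0$, $\Sigma>0$ and $\mathrm{Ric}(\Sigma)=0$. Problem 2 is solvable at $(\xi_0,w_0)$ if and only if $w_0+\bar c'\Sigma\xi_0=0$.

*Proof.* See Appendix B.

When $\bar Q=0$, the matrix $\Sigma(\tau)$ has an explicit form. Suppose that a matrix $L$ and a function $\Psi(\tau)>0$ satisfy

$$\frac{d\Psi}{d\tau}=Le^{\bar A\tau}Se^{\bar A'\tau}L',\qquad\bar H=L'\Psi(0)^{-1}L.\tag{5}$$

Differentiation then verifies that

$$\Sigma(\tau)=e^{\bar A'\tau}L'\Psi(\tau)^{-1}Le^{\bar A\tau}.\tag{6}$$

We therefore need to place a prescribed polynomial in the inverse of a positive definite matrix. The usual encoding of a matrix product uses a triangular matrix, and symmetrizing it creates extra terms. The next lemma collects all these terms into a nonzero scalar factor.

**Lemma 3.** Let $f(y)=U_s(y)\cdots U_1(y)$ be a scalar, where the matrices $U_j$ are affine in $y\in\mathbb R^k$ with rational coefficients. Let $\sigma>0$ be rational. One can compute in polynomial time a rational symmetric pencil $N(y)=N_0+\sum_jy_jN_j$ and a coordinate vector $c$ with the following property. Whenever $\|y\|^2=\sigma$ and $\mu>2$,

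$$\mu I+N(y)>0,\qquad c'(\mu I+N(y))^{-1}e_1=\kappa(\mu)f(y),\qquad\kappa(\mu)>0.\tag{7}$$

*Proof.* See Appendix C.

**Theorem 1.** From an instance of SDIT, one can compute in polynomial time irregular rational data for Problem 1 with

$$B=I,\qquad\mathrm{rank}\,R=n-1,\qquad Q=\mathrm{diag}(0,\dots,0,1),\qquad x_0=e_1,$$

and with all entries of $A$ in $\{0,\pm1\}$, such that the following hold.

1. If the determinant is identically zero, the problem is solvable at $x_0$ for every horizon.
2. Otherwise, it is not solvable at $x_0$ for any rational horizon.

In particular, a deterministic polynomial-time test for solvability at a given state, even for $\tau=1$, implies the conclusion of (F1).

*Proof.* See Appendix D.

### 3.2 Upper bound

We now show that identity testing is the only obstacle to such a test. For arbitrary data, define

$$\mathcal A=\begin{bmatrix}A&-BR^\dagger B'\\-Q&-A'\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}B_0\\0\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}0&B_0'\end{bmatrix}.$$

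Let $\mathcal V$ be the largest subspace of $\ker\mathcal C$ with $\mathcal A\mathcal V\subseteq\mathcal V+\mathrm{Range}(\mathcal B)$. Choose $\mathcal F$ so that $M=\mathcal A+\mathcal B\mathcal F$ leaves $\mathcal V$ invariant, and put

$$\mathcal W=\sum_{j=0}^{2n-1}M^j\big(\mathcal V\cap\mathrm{Range}(\mathcal B)\big).$$

Let $V$ and $W$ be matrices whose kernels are $\mathcal V$ and $\mathcal W+\{\mathrm{col}(x,Hx):x\in\mathbb R^n\}$, respectively. For a $2n\times2n$ matrix $X$, set

$$\Xi(X)=\begin{bmatrix}V\\WX\end{bmatrix}\begin{bmatrix}x_0&0\\0&I_n\end{bmatrix},\qquad\Delta(X)=\det\big(\Xi(X)'\Xi(X)\big).\tag{8}$$

**Lemma 4.** Problem 1 is solvable at $x_0$ if and only if $\Delta(e^{M\tau})=0$. For rational data, rational matrices $M,V,W$ can be computed in polynomial time.

*Proof.* See Appendix E.

The expansion of $\Delta(e^{M\tau})$ can have exponentially many terms, with coefficients in a field of exponential degree. The next lemma avoids both difficulties.

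**Lemma 5.** Let $M$ be a rational square matrix. Let $g(X)$ be a polynomial in the entries of $X$, given by a circuit with rational constants. One can construct in deterministic polynomial time an instance of ACIT that is identically zero if and only if $g(e^M)=0$.

*Proof.* See Appendix F.

**Theorem 2.** For rational $A,B,Q,R,H,x_0,\tau$ with $Q,R,H\ge0$, solvability of Problem 1 at $x_0$ reduces to ACIT in deterministic polynomial time. In particular, it is in coRP.

*Proof.* By (F3), the polynomial $\Delta$ has a circuit of polynomial size. Apply Lemma 4, then Lemma 5 to the matrix $\tau M$, and finally (F2). ∎

The same tools describe the dependence on the horizon. The *continuous Skolem problem* [22, 23] asks, for rational $F,h,\zeta$, whether $h'e^{F\tau}\zeta=0$ for some real $\tau>0$.

**Corollary 1.** For any real $F,h,\zeta$, there are a single-input Problem 1 with $R=0$ and a state $x_0$ whose solvable horizons are exactly the positive zeros of $h'e^{F\tau}\zeta$. For rational data, deciding whether a given state is solvable for *some* real horizon is NP-hard. It is decidable if and only if the continuous Skolem problem is decidable.

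*Proof.* In (4), omit $\bar u$ and take

$$\bar A=\mathrm{diag}(0,F),\quad\bar c=e_1,\quad\bar Q=0,\quad L=[1\ \ h'],\quad\bar H=L'L.$$

Then (5) holds with $\Psi=1+\tau$. For $\xi_0=\mathrm{col}(0,\zeta)$ and $w_0=0$, the condition of Lemma 2 is $h'e^{F\tau}\zeta/(1+\tau)=0$.

It is NP-hard to decide whether a sparse integer polynomial $\sum_ja_jz^{n_j}$ has a root of modulus one [24]. Its squared modulus at $e^{\mathrm i\tau}$ is $\sum_{j,l}a_ja_l\cos((n_j-n_l)\tau)$. This has the form $h'e^{F\tau}\zeta$ with rational data of polynomial size, which proves NP-hardness.

Conversely, $\Delta(e^{M\tau})$ is a rational linear combination of entries of a Kronecker power of $\mathrm{diag}(1,e^{M\tau})$. It therefore equals $h'e^{F\tau}\zeta$ for computable rational $F,h,\zeta$. ∎

## 4 Complexity of Problem 2

On the infinite horizon the Riccati equation is algebraic, so the transcendence used in Theorem 1 is not available. The lower bound nevertheless persists.

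**Theorem 3.** From an instance of SDIT, one can compute in polynomial time irregular rational data with

$$B=Q=I,\qquad\mathrm{rank}\,R=n-1,\qquad x_0=e_1,$$

such that Problem 2 is solvable at $x_0$ if and only if the determinant is identically zero.

*Proof.* See Appendix G.

For explicit algebraic criteria there is also an unconditional bound.

**Theorem 4.** Let $m=n\ge2$. Suppose that solvability of Problem 2 at $x_0$ is described by a finite Boolean combination of sign conditions on real polynomials in $(A,B,Q,R,x_0)$. Then one of these polynomials has degree at least $2^{n-1}$. This holds even if the description is required only for $B=I$, $Q>0$ and $\mathrm{rank}\,R=n-1$.

*Proof.* Let $k=n-1$. In (4), take

$$\bar A=0,\quad\bar B=I,\quad\bar c=\frac{\mathbf 1}{2k},\quad\bar R=(I-\bar c\bar c')^{-1},\quad\bar Q=\mathrm{diag}(q_1,\dots,q_k)>0,\quad\xi_0=2k\mathbf 1.$$

Then $S=I$ and $\Sigma=\bar Q^{1/2}$. By Lemma 2, the problem is solvable exactly on the graph $w_0=-\sum_i\sqrt{q_i}$.

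The data are affine in $(q,w_0)$. Restrict the given polynomials to this family, and discard those that become identically zero. At each point of the graph, one of the remaining polynomials vanishes. Otherwise all signs would be locally constant, and the graph would have an interior point.

Thus their product vanishes on the graph. Substitute $q_i=s_i^2$ and $w_0=-\sum_is_i$. Since $\mathbb R[s_1,\dots,s_k]$ is an integral domain, one of the remaining polynomials, say $\phi$, satisfies

$$\phi\Big(s_1^2,\dots,s_k^2,-\sum_is_i\Big)\equiv0.$$

Changing the signs of the $s_i$ shows that $\phi(s_1^2,\dots,s_k^2,\cdot)$ vanishes at all the numbers $\sum_i\pm s_i$. For generic $s$ this polynomial is nonzero and these $2^k$ numbers are distinct. Hence $\deg\phi\ge2^k$. ∎

**Remark 2.** Rank and definiteness tests are sign conditions on minors. Theorem 4 therefore excludes every criterion made of such tests on matrices whose entries are polynomials in the data, if the orders and degrees are polynomially bounded in $n$.

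## 5 Conclusions

Solvability of an irregular LQ problem at one initial state is a different question from solvability at all states. On a finite horizon, the latter is a rank test. For rational data and horizon, the former lies between SDIT and ACIT. The criteria of [11] can thus be replaced by a randomized polynomial-time test for each state, while a deterministic polynomial-time test would derandomize SDIT.

Theorems 1 and 3 are reductions and do not prove that superpolynomial time is needed. Theorem 4 is unconditional, but concerns only polynomial sign conditions. We do not know whether Theorem 2 has an analogue for Problem 2.

## Appendix A. Proof of Lemma 1

*Necessity.* Let $x_0=B_0v$. Apply the control $-(I-R^\dagger R)v/\delta$ on $[t_0,t_0+\delta]$, and zero afterwards. The state is bounded uniformly in $\delta$ and is $O(\delta)$ after $t_0+\delta$. Hence the infimum is zero, and an optimal control satisfies $Ru=0$ and $Qx\equiv0$.

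Let $\mathcal K$ be the span of the values of all these optimal trajectories, as $v$ varies. Then $\mathrm{Range}(B_0)\subseteq\mathcal K\subseteq\ker Q$. Along each trajectory, $Ax=\dot x-B_0u\in\mathcal K$ almost everywhere, and $Ax\in\mathcal K$ everywhere by continuity. Thus $A\mathcal K\subseteq\mathcal K$, which gives $QA^kB_0=0$.

*Sufficiency.* The reachable subspace $\mathcal K$ of $(A,B_0)$ lies in $\ker Q$. The component of $u$ in $\ker R$ therefore leaves the running cost unchanged, and it can shift $x(T)$ by any vector of $\mathcal K$. The minimum of $(x+\rho)'H(x+\rho)$ over $\rho\in\mathcal K$ is attained and is a nonnegative quadratic form in $x$. What remains is an LQ problem with positive definite control weight on $\mathrm{Range}(R)$, which is solvable. ∎

## Appendix B. Proof of Lemma 2

Inside integrals and differential equations, $\Sigma$ means $\Sigma(T-t)$ in case 1 and the constant matrix in case 2. Let $\Sigma_0$ be its value at $t_0$, and put $\eta=w_0+\bar c'\Sigma_0\xi_0$. Integrating the derivative of $\xi'\Sigma\xi$ shows that every admissible control has cost

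$$\xi_0'\Sigma_0\xi_0+\int\Big[\big\|\bar R^{1/2}(\bar u+\bar R^{-1}\bar B'\Sigma\xi)\big\|^2+(w+\bar c'\Sigma\xi)^2\Big]dt.\tag{9}$$

For $\delta>0$, solve the $\xi$-equation with

$$\bar u=-\bar R^{-1}\bar B'\Sigma\xi,\qquad w=-\bar c'\Sigma\xi+\eta e^{-(t-t_0)/\delta},$$

and put $v=\dot w$. Then $w(t_0)=w_0$, and the control is smooth.

In case 2 this control is also admissible. Indeed, the identity

$$(\bar A-S\Sigma)'\Sigma+\Sigma(\bar A-S\Sigma)=-\bar Q-\Sigma S\Sigma<0$$

shows that $\bar A-S\Sigma$ is Hurwitz, so the state and control decay exponentially.

For this control the integral in (9) is at most $\eta^2\delta/2$. Hence the infimum is $\xi_0'\Sigma_0\xi_0$, and it is attained if $\eta=0$. Conversely, if it is attained, the continuous function $w+\bar c'\Sigma\xi$ vanishes almost everywhere. Its initial value $\eta$ is then zero. ∎

## Appendix C. Proof of Lemma 3

*Rational factorization.* Every rational positive semi-definite matrix can be written in polynomial time as $D'D$, with $D$ rational and possibly rectangular. To see this, use symmetric Gaussian elimination to write the matrix as a sum of terms $(\alpha/\gamma)ll'$, with $l$ rational and $\alpha,\gamma$ positive integers. We have $\alpha/\gamma=\alpha\gamma/\gamma^2$. Each power of two in the binary expansion of $\alpha\gamma$ is a square or a sum of two equal squares. This gives polynomially many rational rows for $D$.

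*A product of isometries.* Write $U_j(y)=U_{j0}+\sum_iy_iU_{ji}$ as

$$U_j(y)=[U_{j0}\ \cdots\ U_{jk}]\ \mathrm{col}(I,y_1I,\dots,y_kI).$$

Then $f=E_{2s}\cdots E_1$, with each $E_j$ affine in $y$. On the sphere $\|y\|^2=\sigma$, each $E_j'E_j$ is a constant rational matrix. For odd $j$ it is $(1+\sigma)I$.

Choose a rational $\epsilon>0$ with $\epsilon^2E_j'E_j\le I$ for all $j$, and rational matrices $D_j$ with $D_j'D_j=I-\epsilon^2E_j'E_j$. Define

$$O_j(y)=\begin{bmatrix}\epsilon E_j(y)&0\\D_j&0\\0&I\end{bmatrix},$$

where the order of the identity block is the total number of rows of $D_1,\dots,D_{j-1}$. These matrices have compatible, polynomially bounded sizes, and $O_1$ has one column. On the sphere, $O_j'O_j=I$. The first entry of $O_{2s}\cdots O_1$ is $\epsilon^{2s}f(y)$.

*The pencil.* Let $O(y)$ be the square block matrix with blocks indexed by $0,\dots,2s$, having $O_j$ in position $(j,j-1)$ and zeros elsewhere. Put $N=O+O'$, and let $c$ be the first coordinate vector of the last block. On the sphere, $\|O\|\le1$, so $\mu I+N>0$ for $\mu>2$.

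For $0\le j\le2s$, the vector $v_j=O^je_1$ is a unit vector supported in block $j$. Since $O_j'O_j=I$,

$$Nv_j=v_{j-1}+v_{j+1},\qquad v_{-1}=v_{2s+1}=0.$$

Thus $N$ acts on the span of the $v_j$ as the adjacency matrix $J$ of a path with $2s+1$ vertices. By Cramer's rule, the coefficient of $v_{2s}$ in $(\mu I+N)^{-1}e_1$ is $1/\det(\mu I+J)$.

Finally, $c'v_j=0$ for $j<2s$, and $c'v_{2s}=\epsilon^{2s}f(y)$. This proves (7) with $\kappa(\mu)=\epsilon^{2s}/\det(\mu I+J)$. ∎

## Appendix D. Proof of Theorem 1

*Generating the variables.* Let $p_1,\dots,p_q$ be the first $q$ primes. Define the skew-symmetric matrix

$$\Omega=\mathrm{diag}(\Omega_1,\dots,\Omega_q),\qquad\Omega_i=\begin{bmatrix}0&-\mathbf 1'\\\mathbf 1&0\end{bmatrix},\qquad\mathbf 1\in\mathbb R^{p_i}.$$

Its order $k$ is polynomial in $q$. Let $y^0$ have entry $1$ in the first position of each block and zeros elsewhere, and put $y(\tau)=e^{\Omega\tau}y^0$. Then $\|y(\tau)\|^2=q$. If $z_i(y)$ denotes the first coordinate of block $i$, then

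$$z_i(y(\tau))=\cos(\tau\sqrt{p_i}).$$

By (F3), Lemma 3 applies to $f(y)=\det\sum_iz_i(y)K_i$ with $\sigma=q$. Let $N(y)$, of order $\ell$, and $c$ be its output.

*The LQ data.* Put

$$F=\Omega\otimes I_\ell,\qquad D=y^0\otimes I_\ell,\qquad C=\tfrac12[N_1\ \cdots\ N_k].$$

Then $F$ is skew-symmetric, and

$$N(y(\tau))=N_0+Ce^{F\tau}D+(Ce^{F\tau}D)'.$$

Choose an integer $a>2$ with $aI>CC'+cc'+(FD)'FD$. Define

$$\bar A=\begin{bmatrix}0&0\\0&F\end{bmatrix},\qquad S=\begin{bmatrix}aI-CC'&(FD)'\\FD&I\end{bmatrix},\qquad\bar c=\begin{bmatrix}c\\0\end{bmatrix},\qquad L=[I_\ell\ \ C].$$

Taking a Schur complement gives $S-\bar c\bar c'>0$. We can therefore complete (4) by setting

$$\bar B=I,\qquad\bar R=(S-\bar c\bar c')^{-1},\qquad\bar Q=0,\qquad\bar H=L'\big(aI+N(y^0)\big)^{-1}L,$$

with $\xi_0=e_1$ and $w_0=0$. These data are rational, are computable in polynomial time, and have the stated form.

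*The solvability condition.* Since $Le^{\bar A\tau}=[I\ \ Ce^{F\tau}]$ and $e^{F\tau}$ is orthogonal,

$$Le^{\bar A\tau}Se^{\bar A'\tau}L'=aI+Ce^{F\tau}FD+(Ce^{F\tau}FD)'=aI+\frac d{d\tau}N(y(\tau)).$$

Hence (5) holds with $\Psi(\tau)=a(1+\tau)I+N(y(\tau))$. By (6) and (7),

$$\bar c'\Sigma(\tau)\xi_0=c'\Psi(\tau)^{-1}e_1=\kappa\big(a(1+\tau)\big)\det\Big(\sum_i\cos(\tau\sqrt{p_i})K_i\Big).\tag{10}$$

By Lemma 2, the problem is solvable exactly when (10) vanishes. This proves statement 1.

Now let $\tau>0$ be rational. The algebraic numbers $\mathrm i\tau\sqrt{p_i}$ are linearly independent over $\mathbb Q$, so their exponentials are algebraically independent by (F4). Each exponential is algebraic over the field generated by the corresponding cosine. The $q$ cosines are therefore algebraically independent too. Thus (10) vanishes only if the symbolic determinant is identically zero, which proves statement 2. ∎

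## Appendix E. Proof of Lemma 4

The cost is convex, so a control is optimal if and only if its first variation vanishes. This gives the forward and backward equations of [11], namely (1) together with

$$\dot p=-A'p-Qx,\qquad p(T)=Hx(T),\qquad Ru+B'p=0.\tag{11}$$

The last equation means that $B_0'p=0$ and $u=-R^\dagger B'p+(I-R^\dagger R)v$ for some $v\in L^2$. With $z=\mathrm{col}(x,p)$, the equations other than the boundary conditions become

$$\dot z=\mathcal Az+\mathcal Bv,\qquad\mathcal Cz=0.\tag{12}$$

Let $\mathcal Z\subseteq\ker\mathcal C$ be the span of the values of a solution of (12). Then $\mathcal Az(t)\in\mathcal Z+\mathrm{Range}(\mathcal B)$ almost everywhere, and hence everywhere. Thus $\mathcal Z\subseteq\mathcal V$.

It follows that the solutions of (12) are exactly the absolutely continuous functions with $z(t_0)\in\mathcal V$ for which $\dot z-Mz$ is an $L^2$ function with values in $\mathcal V\cap\mathrm{Range}(\mathcal B)$. Their terminal values fill the set $e^{M\tau}z(t_0)+\mathcal W$. Therefore Problem 1 is solvable at $x_0$ if and only if some $p_0$ satisfies

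$$\begin{bmatrix}V\\We^{M\tau}\end{bmatrix}\begin{bmatrix}x_0\\p_0\end{bmatrix}=0.\tag{13}$$

Suppose that (13) holds with $x_0$ replaced by $0$. The corresponding control is optimal from the origin, so its cost is zero. Then $Qx\equiv0$ and $Hx(T)=0$, and (11) gives $p_0=0$.

Thus the last $n$ columns of $\Xi(e^{M\tau})$ are independent. Consequently, (13) has a solution exactly when all $n+1$ columns are dependent, that is, when $\Delta(e^{M\tau})=0$.

By the invariant subspace algorithm [6], $\mathcal V$ consists of the vectors $z_0$ that extend to a sequence $z_0,\dots,z_{2n}\in\ker\mathcal C$ with $z_{j+1}-\mathcal Az_j\in\mathrm{Range}(\mathcal B)$. It is thus a projection of the kernel of one matrix of polynomial size. The matrices $R^\dagger,\mathcal F,V,W$ are obtained by a fixed number of further rational linear algebra computations of polynomial size. ∎

## Appendix F. Proof of Lemma 5

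Choose a positive integer $\delta$ for which $\delta M$ is integral. Let $\chi$ be the monic square-free part of the characteristic polynomial of $\delta M$. Let $\theta_1,\dots,\theta_r$ be its complex roots, and let $\rho\ge1$ be an integer bound on their moduli, of polynomial bit length. The Galois group $\mathcal G$ of $\chi$ permutes the indices. It is used in the analysis but is never computed.

We use polynomial-time factorization over $\mathbb Q$ and over $\mathbb Q(\theta_i)$ [25, 26]. We also use the standard fact that algebraic numbers of polynomial degree and bit size can be approximated and compared in polynomial time.

Let $\Pi_i$ be the spectral projection of $M$ for the eigenvalue $\theta_i/\delta$. Then

$$e^M=\sum_ie^{\theta_i/\delta}E_i,\qquad E_i=\sum_{j\ge0}\frac{(M-\theta_iI/\delta)^j}{j!}\,\Pi_i.$$

The last sum is finite. The matrix $E_i$ is computable by linear algebra over $\mathbb Q(\theta_i)$, and $\gamma(E_i)=E_{\gamma i}$ for $\gamma\in\mathcal G$.

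*Step 1: relations among the eigenvalues.* Let

$$\Lambda=\Big\{a\in\mathbb Z^r:\sum_ia_i\theta_i=0\Big\}.$$

By [18, Theorem 11], this lattice has a basis whose entries are at most $(r\rho)^{r-1}$ in modulus. The basis vectors thus have length at most $\beta=(r\rho)^r$. As in [18], we use lattice reduction and the mean square of the conjugates. Define

$$G_{ij}=\frac1{|\mathcal G|}\sum_{\gamma\in\mathcal G}\mathrm{Re}\big(\theta_{\gamma i}\overline{\theta_{\gamma j}}\big).$$

Then $G\ge0$. For $a\in\mathbb Z^r$, the number $a'Ga$ is the mean squared modulus of the conjugates of the algebraic integer $\sum_ia_i\theta_i$. It is zero for $a\in\Lambda$. Otherwise it is at least one, by the arithmetic–geometric mean inequality, because the product of the conjugates is a nonzero integer.

The entry $G_{ij}$ is an average over the $\mathcal G$-orbit of the pair $(i,j)$, and these orbits can be found in polynomial time. Choose a positive integer $b\le r^4$ for which the $r^2$ numbers $\theta_i+b\theta_j$ are distinct. They are the roots of an integer polynomial computable by a resultant. Its irreducible factors over $\mathbb Q$ correspond to the orbits.

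Put $\omega=2^r\beta^2$. We can now compute a rational symmetric $\tilde G$ with $\|\tilde G-G\|\le1/(2\omega)$. The quadratic form $\psi(a)=\|a\|^2+\omega a'\tilde Ga$ satisfies

$$\tfrac12\|a\|^2+\omega a'Ga\le\psi(a)\le\tfrac32\|a\|^2+\omega a'Ga.$$

Compute an LLL-reduced basis $b_1,\dots,b_r$ of $\mathbb Z^r$ for $\psi$. By [25, Proposition 1.12], any independent $a_1,\dots,a_t\in\mathbb Z^r$ give $\psi(b_j)\le2^{r-1}\max_i\psi(a_i)$ for $j\le t$. Hence $\psi(b_j)<\omega$ for $j\le\mathrm{rank}\,\Lambda$. Every integer vector outside $\Lambda$ has $\psi\ge\omega$. The basis vectors with $\psi<\omega$ therefore span the same rational space as $\Lambda$.

Compute a positive multiple $\pi$, with integer entries, of the orthogonal projection onto $\Lambda^\perp$. This matrix is symmetric, and its integer kernel is $\Lambda$. Since $\Lambda$ is $\mathcal G$-invariant,

$$\pi_{\gamma i,\gamma j}=\pi_{ij}\qquad(\gamma\in\mathcal G).\tag{14}$$

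*Step 2: removing the exponentials.* Write $g(\sum_iY_iE_i)=\sum_ag_aY^a$, where the coefficients $g_a$ are algebraic. By (F4), $g(e^M)=0$ if and only if the $g_a$ sum to zero over each coset of $\Lambda$.

The substitution $Y_i=\prod_jy_j^{\pi_{ij}}$ sends $Y^a$ to $y^{\pi a}$. It therefore identifies exactly those monomials whose exponents lie in the same coset. Hence

$$g(e^M)=0\iff g\Big(\sum_iE_i\prod_jy_j^{\pi_{ij}}\Big)\equiv0.\tag{15}$$

*Step 3: a circuit over the rationals.* Let $h(s)=\sum_{l<r}h_ls^l$ have indeterminate coefficients, and substitute $y_j=h(\theta_j)$. This is an invertible linear change of variables, because the $\theta_j$ are distinct. With $\nu=\max_{i,j}|\pi_{ij}|$, put

$$D(h)=\prod_jh(\theta_j)^\nu,\qquad X(h)=\sum_iE_i\prod_jh(\theta_j)^{\pi_{ij}+\nu}.$$

Condition (15) becomes $g(X(h)/D(h))\equiv0$.

Write $C_\phi$ for the companion matrix of a monic polynomial $\phi$. Then $D(h)=(\det h(C_\chi))^\nu$.

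To compute $X(h)$, choose one root $\theta_i$ of each irreducible rational factor of $\chi$. Factor $\chi$ into monic irreducible polynomials $\phi$ over $\mathbb Q(\theta_i)$. The roots of each $\phi$ form an orbit of the stabilizer of $i$. By (14), $\pi_{ij}$ takes a single value $\pi_{i\phi}$ on them. The total contribution of $\theta_i$ and its conjugates to $X(h)$ is therefore

$$\mathrm{Tr}_{\mathbb Q(\theta_i)/\mathbb Q}\Big[E_i\prod_\phi\big(\det h(C_\phi)\big)^{\pi_{i\phi}+\nu}\Big],$$

where the field trace is applied to each coefficient of each entry.

The determinants have circuits of polynomial size by (F3), and the powers are computed by repeated squaring. Arithmetic in $\mathbb Q(\theta_i)$ is simulated on at most $r$ rational coordinates, in which the trace is linear. Thus $X(h)$ and $D(h)$ have circuits with rational constants, constructible in polynomial time.

Finally, evaluate $g(X(h)/D(h))$ while carrying a numerator and a denominator at every gate. All denominators are nonzero polynomials. The numerator of the output is the required instance of ACIT. ∎

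## Appendix G. Proof of Theorem 3

*The evaluation point.* Let $p_1,\dots,p_k$ be the first $k=qd$ primes, and divide their indices into $q$ groups of size $d$. Let $z_i(y)$ be the sum of the coordinates of $y$ in group $i$. Put

$$f(y)=\det\sum_iz_i(y)K_i,\qquad y^*=(\sqrt{p_1},\dots,\sqrt{p_k})'.$$

We claim that $f(y^*)=0$ if and only if the symbolic determinant is identically zero. One direction is immediate.

For the other, suppose that $f(y^*)=0$. The automorphisms of $\mathbb Q(\sqrt{p_1},\dots,\sqrt{p_k})$ change the signs of the square roots independently. The determinant therefore vanishes on a product grid in $(z_1,\dots,z_q)$. Each coordinate takes at least $d+1$ values on this grid, obtained by changing the first $0,1,\dots,d$ signs in its group. Since the determinant has degree at most $d$, it is identically zero.

*The LQ data.* Apply (F3) and Lemma 3 to $f$ with $\sigma=\sum_jp_j=\|y^*\|^2$. This gives $N(y)$, of order $\ell$, and $c$. Choose an integer $\beta\ge1$ with $\|N_j\|\le\beta$ for $0\le j\le k$, and put $a=32\beta\sigma$.

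Using the factorization in Appendix C, compute rational matrices $Y_j$ with

$$Y_j'Y_j=ap_j(\beta I-N_j),\qquad1\le j\le k.$$

Let $Y=\mathrm{col}(Y_1,\dots,Y_k)$, and define

$$\Theta=a\,\mathrm{diag}\big(I_\ell,\sqrt{p_1}I,\dots,\sqrt{p_k}I\big),\qquad Z=\begin{bmatrix}N_0&Y'\\Y&0\end{bmatrix},\qquad\bar c=\begin{bmatrix}c\\0\end{bmatrix}.$$

The order of the block $\sqrt{p_j}I$ is the number of rows of $Y_j$. We have $\Theta\ge aI$ and

$$\|Z\|\le\beta+\sqrt{2a\beta\sigma}\le a/2.$$

Hence $S=\Theta^2-Z^2$ is rational and satisfies $S\ge\frac34a^2I>\bar c\bar c'$. In (4), take

$$\bar A=-Z,\qquad\bar B=\bar Q=I,\qquad\bar R=(S-\bar c\bar c')^{-1},\qquad\xi_0=e_1,\qquad w_0=0.$$

These data are rational, are computable in polynomial time, and have the stated form.

*The solvability condition.* The matrix $\Sigma=(\Theta+Z)^{-1}$ is positive definite. It solves the algebraic Riccati equation, because

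$$\Sigma^{-1}\mathrm{Ric}(\Sigma)\Sigma^{-1}=-(\Theta+Z)Z-Z(\Theta+Z)+(\Theta+Z)^2-\Theta^2+Z^2=0.$$

Its leading $\ell\times\ell$ block is the inverse of the Schur complement

$$aI+N_0-\sum_j\frac{Y_j'Y_j}{a\sqrt{p_j}}=\mu I+N(y^*),\qquad\mu=a-\beta\sum_j\sqrt{p_j}>2.$$

By (7), $\bar c'\Sigma\xi_0=\kappa(\mu)f(y^*)$. Lemma 2 now shows that Problem 2 is solvable at $x_0=e_1$ if and only if $f(y^*)=0$. Together with the claim, this proves the theorem. ∎
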